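# Graphical House Allocation with Arbitrary Valuations: The Optimal Total-Envy Exponent for Bounded-Degree Separable Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the allocation of $n$ houses to $n$ agents placed on the vertices of a graph. Each agent has its own valuation, with values in $[0,1]$, and the goal is to minimize the total envy along the edges. We determine how much balanced separators can guarantee. On a hereditary class of bounded degree with separators of size $O(n^\beta)$, where $0\le\beta<1$, some allocation has total envy $O(n^{1/(2-\beta)})$.

Our main result is that this exponent is optimal for every $\beta$. For each $\varepsilon>0$ there is such a class on which total envy $n^{1/(2-\beta)-\varepsilon}$ can be unavoidable, and on which it is NP-hard to distinguish this case from zero envy. With identical valuations, total envy $O(n^\beta\log n)$ is always achievable. In particular, for bounded degree and bounded treewidth, the worst-case exponent tends to $1/2$ as the two bounds grow. Trees behave differently. Up to logarithmic factors, every tree admits an allocation whose total envy is at most $n^{1/3}$ plus the optimum for identical, equally spaced values.

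## 1 Introduction

When rooms or offices are handed out, people compare what they receive with what their acquaintances receive. Graphical house allocation models this by placing the agents on a graph and counting envy only along its edges. Some envy is usually unavoidable, and one would like to know how the structure of the graph limits it.

Dhar, Hota, Dey and Kolay [2] propose balanced separators as the structure to exploit when agents have different preferences. They work with approval preferences, count envious agents, and use separators to speed up exact algorithms. This suggests a further question: do small separators guarantee that a good allocation *exists*, whatever the agents want?

We study this question for arbitrary cardinal valuations and the total-envy objective of [6, 7]. When the agents agree on the values, the answer is known. Sorting the houses along a layout of the graph gives total envy at most the cutwidth [5]. For bounded degree and separators of size $O(n^\beta)$, this is $O(n^\beta)$ if $\beta>0$ and $O(\log n)$ if $\beta=0$. When the agents disagree, there is no common order to sort by. We show that disagreement can cost a polynomial factor for every $\beta$, and we find the exponent.

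### 1.1 Contributions

First, we give an elementary algorithm with total envy $O(n^{1/(2-\beta)})$ on bounded-degree classes with separators of size $O(n^\beta)$ (Theorem 3). It cuts the graph into pieces, treats each piece as a clique, and pays in full for every cut edge.

Our main result is that the exponent of this algorithm cannot be improved for any $\beta$ (Theorem 4). For every $\varepsilon>0$ we construct such a class on which total envy $n^{1/(2-\beta)-\varepsilon}$ can be forced. The same construction makes additive approximation below this value NP-hard, even when a zero-envy allocation exists. For $\beta=0$ the class has bounded treewidth.

Finally, we show that trees admit a better bound than their separators suggest. On every tree $T$, of any degree, total envy $O((n^{1/3}+\mathrm{LA}(T)/n)\log^9 n)$ is achievable (Theorem 7). Here $\mathrm{LA}(T)$ is the cost of a minimum linear arrangement, and neither term can be dropped.

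| Bounded-degree graphs | Identical valuations [5] | Arbitrary valuations: upper bound | Arbitrary valuations: lower bound |
|---|---|---|---|
| Separators $O(n^\beta)$, $0<\beta<1$ | $O(n^\beta)$ | $O(n^{1/(2-\beta)})$ | $n^{1/(2-\beta)-\varepsilon}$ |
| Bounded treewidth | $O(\log n)$ | $O(n^{1/2})$ | $n^{1/2-\varepsilon}$ |
| Trees | $O(\log n)$ | $O(n^{1/3}\log^{10}n)$ | $\Omega(n^{1/3})$ |

In the first two lower bounds, the degree and the separator constant depend on $\varepsilon$. The lower bounds use many distinct values and make no claim about approval preferences.

### 1.2 Related Work

Beynier et al. [1] introduce local envy-freeness for house allocation and prove NP-hardness on very simple graphs. Hosseini et al. [6] introduce the total-envy objective on graphs, and [5] gives nearly tight approximation ratios for identical valuations. Inamdar, Jain and Pandey [7] begin the study of this objective for non-identical valuations. They give parameterized and exponential algorithms, and show that total envy at most one is achievable for binary valuations on graphs of maximum degree one. Madathil, Misra and Sethia [9] study several envy measures on complete graphs.

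We borrow several tools. Lemma 2 is a counting argument for the Hall-violator algorithm of Gan, Suksompong and Voudouris [4]. Recursive separation is due to Lipton and Tarjan [8]. Our lower bound uses springs in equilibrium, as in Tutte's embeddings [11], and its recursive shape was suggested by Sierpiński-type fractals. The tree algorithm uses heavy paths [10] and the tail argument behind Khas'minskii's lemma.

## 2 Preliminaries

Write $[t]=\{1,\dots,t\}$ and $x^+=\max(x,0)$. Let $G=(\mathcal A,E)$ be a graph on $n$ agents, and let $\mathcal H$ be a set of $n$ houses. Agent $i$ has a valuation $v_i:\mathcal H\to[0,1]$. Under a bijection $\phi:\mathcal A\to\mathcal H$, the *envy* of $i$ for $j$ is $(v_i(\phi(j))-v_i(\phi(i)))^+$. The *total envy* is the sum of this quantity over all ordered pairs of neighbours.

> **Minimum Envy Graphical House Allocation**
> **Input:** $G$, $\mathcal H$ and $(v_i)_{i\in\mathcal A}$.
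> **Question:** Find an allocation of minimum total envy.

We denote the minimum by $\mathrm{OPT}$. Spare houses can be discarded, so our upper bounds also hold when there are more houses than agents.

As in [2], a graph class is *$f(n)$-balanced-separable* if it is closed under induced subgraphs and each $n$-vertex member has a vertex partition $(S,V_1,V_2)$ with $|S|\le f(n)$, $|V_1|,|V_2|\le 2n/3$, and no edge between $V_1$ and $V_2$. A graph of treewidth $t$ has such a partition with $|S|\le t+1$.

**Fact 1** ([1]). *Given $g$ agents on a path, $g$ objects and valuations $u_1,\dots,u_g:[g]\to\{0,\dots,g-1\}$, it is NP-hard to decide whether a zero-envy allocation exists.*

This also follows from the hardness in [1] for strict rankings on a perfect matching. Join consecutive pairs through indifferent agents. Add equally many new objects, which all old agents rank last in one common strict order. An old agent holding a new object then forces envy within its pair.

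**Lemma 2.** *Suppose there are $s$ agents, each valuation takes at most $r$ distinct values, and at least $rs$ houses are available. In polynomial time we can give the agents distinct houses so that none of them envies any other.*

*Proof.* Join each agent to its favourite remaining houses. If a matching covers the agents, we are done. Otherwise Hall's theorem gives a set $S$ of agents with fewer than $|S|$ favourite houses in total. Delete these houses and repeat.

If at least $s$ houses are present before a deletion, some house survives it, and the top value of every agent in $S$ drops. This happens at most $r-1$ times to each agent. Hence at most $(r-1)s$ houses have been deleted so far, and at least $s$ remain. By induction, the process ends with a matching. ∎

## 3 Balanced Separator Based Algorithm

**Theorem 3.** *Let $0\le\beta<1$. On every $O(n^\beta)$-balanced-separable class of bounded degree, $\mathrm{OPT}=O(n^{1/(2-\beta)})$. Such an allocation can be found in polynomial time if the separators can.*

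*Proof.* We work in phases. Suppose $t$ agents and $t$ houses remain. If $t$ is below a suitable constant, finish arbitrarily. Otherwise put $s=\lfloor t^{1/(2-\beta)}\rfloor$ and $r=\lfloor t/(2s)\rfloor\ge1$.

Recursively separate every piece of the remaining graph that has more than $s$ vertices. When a piece of size $x$ is split, charge $O(x^{\beta-1})$ to each of its vertices. The pieces containing a fixed vertex shrink geometrically, so the separators contain $O(ts^{\beta-1})=O(s)$ vertices in total. Treat each final piece and each separator vertex as a group. Only $O(s)$ edges join different groups.

Serve the groups one at a time, as long as at least $t/2\ge rs$ houses remain. To serve a group, round its valuations to $r$ levels and apply Lemma 2. Each envy inside the group is then at most $1/r$.

The edges that receive their first served endpoint in this phase contribute $O(t/r+s)=O(t^{1/(2-\beta)})$. Each phase at least halves $t$, so the bound follows by summing a geometric series. ∎

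For any such class, the algorithm of [3] finds a $3/4$-balanced separator within a factor $O(\sqrt{\log n})$ of the smallest $2/3$-balanced one. The proof therefore always gives a polynomial-time algorithm, at the cost of this factor.

## 4 Hardness for Every Separator Size

**Theorem 4.** *Let $0\le\beta<1$ and $0<\varepsilon<1/2$. There is an $O(n^\beta)$-balanced-separable class $\mathfrak G$ of bounded degree, with bounded treewidth if $\beta=0$, such that:*

1. *for infinitely many $n$, some instance on an $n$-vertex graph in $\mathfrak G$ has $\mathrm{OPT}\ge n^{1/(2-\beta)-\varepsilon}$;*
2. *on $\mathfrak G$, it is NP-hard to distinguish $\mathrm{OPT}=0$ from $\mathrm{OPT}\ge n^{1/(2-\beta)-\varepsilon}$.*

The agents will sit at points of $\mathbb Z^d$, and each house will carry an affine function giving its approximate value at every point. If the edges are springs in equilibrium, the amounts by which agents prefer their own houses almost cancel against their envy. Low envy then forces many exact indifferences. These confine certain agents to houses with one common affine function, and there we embed a hard instance.

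A grid is in equilibrium, but its separators are too large. We therefore gather the forces of many short springs into a few long ones, at every scale.

### 4.1 A Network in Equilibrium

Let $k$ be a large integer, to be fixed in terms of $\beta$ and $\varepsilon$. Put

$$d=\Big\lceil \frac{2}{1-\beta}\Big\rceil,\quad R=18dk,\quad N=R^d,\quad b=\lfloor N^\beta\rfloor,\quad A=\Big\lceil \frac{8dR^{d-1}}{b}\Big\rceil .$$

Implicit constants in this section may depend on these numbers. Since $d\beta\le d-2$, we have $b\le R^{d-2}$. Also $A\le 9dR^{d-1}/b$ and $b\ge N^\beta/2$. Therefore

$$A\ge 8dR,\qquad kAb\le N/2,\qquad kA\le N^{1-\beta}. \tag{1}$$

A *network* is a graph with edge weights $c_{ii'}\ge0$ and vertex positions $w_i\in\mathbb Z^d$. The *force* at vertex $i$ is

$$F_i=\sum_{i'\sim i}c_{ii'}(w_i-w_{i'}).$$

We define networks $\Gamma_j$ inside the $\ell_1$-ball of radius $A^j$. Each has $2d$ *terminals*, at the points $\pm A^je_l$ for $l\in[d]$.

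The network $\Gamma_0$ is a star with unit weights, centre $0$ and terminals $\pm e_l$. Its vertices have *level* $0$. For $j\ge1$, put $\rho=A^{j-1}$ and $\Phi=b^{j-1}$. *Step $j$* builds $\Gamma_j$ as follows.

- Take $N$ copies of $\Gamma_{j-1}$, translated by $2\rho(2t_1-R-1,\dots,2t_d-R-1)$ for $t\in[R]^d$. All their positions have $\ell_1$-norm at most $2dR\rho\le A^j/2$.
- Neighbouring copies have facing terminals at distance $2\rho$. Join these with weight $\Phi/2$.
- Add new terminals, of level $j$, at $\pm A^je_l$. There are $2dR^{d-1}$ old terminals that face outward. For one at position $z$ facing in direction $e\in\{\pm e_1,\dots,\pm e_d\}$, put $y=z/A^j+e/2$, so that $\|y\|_1\le1$. Join it to each new terminal $\pm A^je_l$ with weight
$$\frac{2\Phi}{A}\Big((\pm y_l)^++\frac{1-\|y\|_1}{2d}\Big).$$
- Join each pair of opposite new terminals, with a weight chosen below.

**Lemma 5.** *The last weights can be chosen so that in $\Gamma_j$ the force is $\pm(Ab)^je_l$ at the terminal $\pm A^je_l$ and zero at every other vertex. An edge whose higher endpoint has level $j'$ has weight at most $b^{j'}$.*

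*Proof.* This holds for $\Gamma_0$. In step $j$, an old terminal facing in direction $e$ starts with force $\Phi\rho e$. If it faces another copy, its new edge contributes $-\Phi\rho e$. Otherwise its new edges contribute $(2\Phi/A)(z-A^jy)=-\Phi\rho e$. In both cases the force becomes zero.

The edges between old and new terminals have total weight $4dR^{d-1}\Phi/A\le b^j/2$. Their weights are invariant under reflection of any coordinate. Hence they give forces $\pm\lambda_le_l$ at $\pm A^je_l$, where

$$0\le\lambda_l\le\tfrac32A^j\cdot\tfrac12b^j.$$

Give the edge between these two terminals the weight $((Ab)^j-\lambda_l)/(2A^j)$, which lies in $[0,b^j]$. The forces are now as claimed, and the other weight bounds are immediate. ∎

### 4.2 The Agent Graph

Given integers $J$ and $g$, we turn $\Gamma_J$ into a graph that we call a *window*.

- **Copies.** Replace each vertex of level $j$ by $b^j$ copies at the same position. Replace an edge within a level by a perfect matching. Replace an edge between levels $j-1$ and $j$ by $b^j$ edges, meeting each upper copy once and each lower copy $b$ times. Divide the old weight equally among the new edges. Call the resulting network $\Gamma^*$.
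- **Wires.** Replace each edge $ii'$ of $\Gamma^*$ that comes from a step $j\ge1$ by two paths from $i$ to $i'$, each with $\lceil N^{(1-\beta)j}\rceil$ interior vertices. The interior vertices have position $w_i$ on one path and $w_{i'}$ on the other.
- **Ladders.** The $N^J$ copies of the star $\Gamma_0$ are still intact. Regard each as rung $0$ of a *ladder*, and add $g$ further copies of it, at the same positions, as rungs $1,\dots,g$. Join corresponding vertices of consecutive rungs. The centres of rungs $1,\dots,g$ are the *cores* of the ladder.

Copying divides each force equally among the copies. By Lemma 5, all weights of $\Gamma^*$ are at most $1$, its star edges have weight $1$, and

$$\sum_{i\in\Gamma^*}\|F_i\|_1=2d(Ab)^J. \tag{2}$$

Windows have bounded degree. Step $j$ accounts for $O(N^{J-j}b^j)$ wires, so a window has $s=O((g+J)N^J)$ vertices. Let $\mathfrak G$ consist of all induced subgraphs of disjoint unions of windows.

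**Lemma 6.** *Every $x$-vertex graph in $\mathfrak G$ has treewidth $O(x^\beta)$.*

*Proof.* First consider the part of a window arising from one copy of $\Gamma_j$. It has treewidth $O(b^j)$. To see this, follow the recursion and use one bag for the copies of the old and new terminals at each step. Ladders have bounded treewidth and are attached along their stars. Replacing edges by parallel paths raises the treewidth at most to $2$.

Now let $j$ be least with $N^j\ge x$. A wire from a step later than $j$ has at least $x^{1-\beta}$ interior vertices. So at most $x^\beta$ such wires lie wholly in the given graph. Delete one interior vertex from each of them.

All wires from steps later than $j$ have now become pendant or isolated paths. Apart from these paths, each component is a single vertex or lies in the part arising from one $\Gamma_{j'}$ with $j'\le j$. The treewidth is therefore at most $x^\beta+O(b^j)=O(x^\beta)$. ∎

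### 4.3 The Reduction

*Proof of Theorem 4.* By Lemma 6, the class $\mathfrak G$ has the required structure. Take an instance $u_1,\dots,u_g$ of Fact 1. Let $J$ satisfy $2^J\ge8d$, and put $P=k^J$ and $r=3PA^J$.

- A *type* is an affine function $f(w)=p_0+\langle p,w\rangle$ with $p\in\{0,\dots,P-1\}^d$ and $p_0\in\{0,\dots,PA^J-1\}$. There are $M=P^{d+1}A^J$ types. At all positions in a window, their values are integers strictly between $-r/3$ and $2r/3$.
- Let $Q=\lceil 2rs/M\rceil$. The houses are the triples $(f,q,o)$, where $f$ is a type, $q\in[2Q]$ and $o\in[g]$. Thus $n=2gQM$.
- The agent graph consists of $r$ disjoint windows and $n-rs$ isolated agents. The isolated agents value every house at zero.
- The *raw value* of $(f,q,o)$ to a window agent at position $w$ is $2Qg\,f(w)$. For the $t$-th core of a ladder, we add $(q-1)g+u_t(o)$, an integer in $[0,2Qg)$.

Raw values lie in an interval of length $2Qgr$. We shift them and divide by $2Qgr$ to obtain valuations in $[0,1]$.

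**Forward direction.** Suppose the given instance has a zero-envy allocation $o_1,\dots,o_g$. Call a pair $(f,q)$ with $q\in[Q]$ a *ticket*, worth $f(w)$ at position $w$. There are at least $2rs$ tickets.

Merge the cores of each ladder into one agent, and serve the windows in turn. At least $rs$ tickets remain before each window. By Lemma 2, we can hand out distinct tickets with no envy inside any window.

A non-core agent with ticket $(f,q)$ receives the house $(f,q,1)$. Cores with ticket $(f,q)$ receive $(f,Q+q,o_1),\dots,(f,Q+q,o_g)$. The isolated agents take the rest.

Non-core agents feel no envy. A core does not envy a non-core neighbour, since its own ticket is at least as good and its added term is larger. Adjacent cores do not envy each other, by the choice of $o_1,\dots,o_g$. Hence $\mathrm{OPT}=0$.

**Reverse direction.** Fix an allocation and a window, and let $X$ be the total raw envy in that window. We show that if $X<3N^J/8$, then the given instance has a zero-envy allocation.

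Let $f_i$ be the type of the house held by $i$, and let $p_i$ be its linear part. Define the integer

$$\sigma_{ii'}=f_{i'}(w_i)-f_i(w_i).$$

If $i$ and $i'$ are neighbours in the window, the raw envy of $i$ for $i'$ is at least $\sigma_{ii'}^+$. If they are joined by wires, then $\sigma$ telescopes along the wire at position $w_i$, so this wire carries raw envy at least $\sigma_{ii'}^+$. Summing over ordered pairs of neighbours in $\Gamma^*$, whose weights are at most $1$, we get

$$\sum c_{ii'}\,\sigma_{ii'}^+\le X .$$

Next, $\sigma_{ii'}+\sigma_{i'i}=-\langle p_i-p_{i'},\,w_i-w_{i'}\rangle$. By (1) and (2),

$$\sum c_{ii'}\,\sigma_{ii'}=-\sum_i\langle p_i,F_i\rangle\ \ge\ -2d(kAb)^J\ \ge\ -N^J/4 .$$

Subtracting gives $\sum c_{ii'}(-\sigma_{ii'})^+\le X+N^J/4$.

Star edges have weight $1$, so at most $X+N^J/4$ stars contain an ordered pair of neighbours with $\sigma<0$. At most $X$ ladders contain an edge with positive raw envy. Since $2X+N^J/4<N^J$, some ladder has neither defect.

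In this ladder, let the centre of rung $0$ have position $z$ and hold type $f^*$. Since $\sigma=0$ on the star, the leaf at $z\pm e_l$ holds a type whose value there is $f^*(z\pm e_l)$. Corresponding vertices of consecutive rungs share a position and have $\sigma\le0$ in both directions. They therefore have the same value $f_i(w_i)$. Consequently, the type $f$ held by any core satisfies

$$f(z)=f^*(z),\qquad f(z\pm e_l)\le f^*(z\pm e_l)\quad\text{for all } l .$$

As $f-f^*$ is affine, this forces $f=f^*$.

Adjacent cores also hold the same index $q$, since otherwise the one with the smaller index is envious. The third coordinates of their houses are therefore distinct, and they form a zero-envy allocation of the given instance.

For a No-instance, summing over the $r$ windows and rescaling now gives

$$\mathrm{OPT}\ \ge\ r\cdot\frac{3N^J/8}{2Qgr}\ \ge\ \frac{N^J}{6Qg}.$$

**Choice of parameters.** Put $D=(18d)^d=N/k^d$, which does not depend on $k$. Then $Q=\lceil 6s/P^d\rceil=O((g+J)D^J)$. By (1),

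$$n=O(grs)=O\big(g(g+J)N^{(2-\beta)J}\big).$$

Whenever $2^J$ exceeds a suitable constant times $g(g+J)$, we thus have $n\le(2N^{2-\beta})^J$, and No-instances have $\mathrm{OPT}\ge(N/(2D))^J$. Fix $k$ so large that

$$\frac{\log (N/(2D))}{\log(2N^{2-\beta})}\ \ge\ \frac1{2-\beta}-\varepsilon .$$

No-instances then have $\mathrm{OPT}\ge n^{1/(2-\beta)-\varepsilon}$. We may take $J=O(\log g)$, so the reduction runs in polynomial time. This proves part 2.

For part 1, use the No-instance in which two agents have the same strict ranking, and let $J$ grow. ∎

## 5 Trees: Contrast with Bounded Treewidth

For a tree $T$, let $\mathrm{LA}(T)$ be the minimum of $\sum_{ij\in E}|\tau(i)-\tau(j)|$ over bijections $\tau:\mathcal A\to[n]$. If all agents value the houses at $0,\frac1{n-1},\dots,1$, then $\mathrm{OPT}=\mathrm{LA}(T)/(n-1)$. The notation of Section 4 is no longer in force.

**Theorem 7.** *On every tree $T$ with $n\ge2$ agents, a randomized algorithm with polynomial expected running time finds an allocation of expected total envy*
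$$O\big((n^{1/3}+\mathrm{LA}(T)/n)\log^9n\big).$$

We sample houses from the root downward. Each agent's distribution is tilted slightly toward the houses it ranks highly. This tilt leaves each agent many choices at little cost, and these choices let us avoid giving out a house twice.

### 5.1 A Coupling Lemma

Let $H$ be a set of $m\ge2$ houses, and let $x,y,z:H\to[0,1]$. Define

$$\psi(a,h)=(x(h)-x(a))^++(z(a)-z(h))^+,$$
$$\chi(h,b)=|z(h)-z(b)|+(y(h)-y(b))^+ .$$

Thus $\psi(a,h)$ is the envy on an edge whose ends have valuations $x,z$ and hold $a,h$. It satisfies the triangle inequality.

Let $r_x,r_z:H\to[m]$ be bijections that sort the houses by nondecreasing $x$ and $z$. A distribution on $H$ is *balanced* if all its probabilities lie in $[\frac1{2m},\frac2m]$.

**Lemma 8.** *Let $\nu$ be balanced, let $0<\delta\le1$, and let $K\le m/2$ be a positive integer.*

*(a) There are random houses $A,X$ such that $A\sim\nu$, the law of $X$ is pointwise within a factor $1\pm\delta$ of $\nu$, $\Pr(X=h\mid A)\le1/K$ for all $h$, and*
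$$\mathbb E\,\psi(A,X)=O\Big(\frac{K\log m}{\delta m}\Big).$$

*(b) Suppose $\mu=\nu+\delta(r_z-r_x)/m^2$ is balanced. There are random houses $A,X,B$ such that $A\sim\nu$, $B\sim\mu$, the law of $X$ is pointwise within a factor $1\pm\delta$ of $\mu$, $\Pr(X=h\mid A,B)\le1/K$ for all $h$, and*
$$\mathbb E\,[\psi(A,X)+\chi(X,B)]=O\Big(\frac{K\log m}{\delta^2m^{2/3}}\Big).$$

*Proof.* We treat both parts together. In (a), read $\mu=\nu$ and set $\chi$ and the function $\gamma$ below to zero.

Minimizing the expectation is a linear program. It is feasible, since we may take independent houses with $X\sim\mu$. A distribution with all probabilities at most $1/K$ is a mixture of uniform distributions on $K$-sets. By duality, it suffices to bound

$$\mathcal D=\mathbb E_\nu\,\alpha+\mathbb E_\mu[\gamma-p-\delta|p|]$$

for all functions $\alpha,\gamma,p:H\to\mathbb R$ that satisfy

$$\alpha(a)+\gamma(b)\le\frac1K\sum_{h\in Q}\big(\psi(a,h)+\chi(h,b)+p(h)\big) \tag{3}$$

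for all $a,b$ and all $K$-sets $Q$. Raising each $\alpha(a)$ as far as (3) permits, and using the triangle inequality, we may assume that

$$\alpha(a)\le\alpha(h)+\psi(a,h)\quad\text{for all } a,h. \tag{4}$$

Call $(a,h)$ an *inversion* if $r_x(a)>r_x(h)$ and $r_z(a)<r_z(h)$. Then $\psi(a,h)=0$, so $\alpha(h)\ge\alpha(a)$. Let $\Lambda(S)$ be the sum of $\alpha(h)-\alpha(a)$ over the inversions inside $S\subseteq H$. Counting the inversions at each house gives

$$\Lambda(H)=\sum_h(r_z(h)-r_x(h))\,\alpha(h).$$

Put $s=\alpha+\gamma-p$. In part (b) we obtain

$$\mathcal D=\mathbb E_\mu[s-\delta|p|]-\delta\Lambda(H)/m^2. \tag{5}$$

In part (a) the last term is absent.

Apply (3) with $a$ and $b$ maximizing $\alpha$ and $\gamma$. It shows that any $K$ values of $s$ sum to at most $4K$. Let $s_0$ be the $K$-th largest value. If $s_0\le0$, then
$$\mathbb E_\mu s\le s_0+\tfrac{2K}{m}(4-s_0)\le 8K/m,$$
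and we are done. Otherwise the top $K$ houses contribute at most $8K/m$ to (5), and all other houses have $s\le4$. Up to a further $1/m$, only the houses with $\max(1/m,\delta|p|)<s\le4$ remain to be considered.

Group these houses by the power of two $w<1$ with $5w<s\le10w$, and then by $\lfloor(\alpha+\gamma)/w\rfloor$. Since $|\alpha+\gamma|\le20w/\delta$, there are $O(\delta^{-1}\log m)$ groups. The *cell* of a house is the pair $(\lfloor z/w\rfloor,\lfloor\alpha/w\rfloor)$.

No $K$ houses of one group share a cell. Otherwise, let $Q$ consist of them, and let $a,b\in Q$ maximize $x$ and $y$ on $Q$. For every $h\in Q$,
$$\psi(a,h)\le w,\quad\chi(h,b)\le w,\quad\alpha(a)\ge\alpha(h)-w,\quad\gamma(b)\ge\gamma(h)-2w .$$
Since $s(h)>5w$, this contradicts (3).

We can therefore split the groups into $O(K\delta^{-1}\log m)$ *classes* in all, each with at most one house per cell. A class $S$ contributes at most $20w|S|/m$ to the expectation in (5). In part (a), $\lfloor\alpha/w\rfloor$ is constant on $S$, so $|S|\le2/w$. This proves (a).

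**Claim.** *Every class satisfies $w|S|=O(1+\Lambda(S)^{1/4})$.*

*Proof of Claim.* Let $t=\lfloor w|S|/12\rfloor$, and assume $t\ge2$. Split $S$ into at most $2/w$ *rows* according to $\lfloor z/w\rfloor$, and sort each row by increasing $\alpha$. If $a$ comes $j\ge2$ places after $h$ in a row, then $\alpha(a)-\alpha(h)>(j-1)w$. By (4),

$$x(h)-x(a)>(j-2)w. \tag{6}$$

Cut each row into blocks of $3t$ consecutive houses, discarding the remainder. At most half of $S$ is discarded, so there are at least $2/w$ blocks.

By (6), each block has a *gap* of length at least $(t-1)w$. This is the open interval from the largest $x$-value in its last third to the smallest $x$-value in its first third. Again by (6), gaps in the same row are disjoint.

Place the left endpoints of the gaps in at most $2/((t-1)w)$ half-open bins of length $(t-1)w$. Gaps in one bin intersect. By Cauchy–Schwarz, at least $(t-2)/w$ pairs of gaps intersect.

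For such a pair, take $a$ in the first third of the block in the lower row, and $h$ in the last third of the other block. Then $(a,h)$ is an inversion. For fixed $a$, the $t$ values $\alpha(h)$ are at least $\alpha(a)$ and lie in distinct cells. Their excesses over $\alpha(a)$ thus sum to at least $w(t-1)(t-2)/2$. Summing over $a$ and over the pairs of gaps gives $\Lambda(S)\ge(t-2)^4/2$. ∎

The classes are disjoint, so $\sum_S\Lambda(S)\le\Lambda(H)$. The net contribution of a class to (5) is therefore at most

$$O\Big(\frac{1+\Lambda(S)^{1/4}}m\Big)-\frac{\delta\Lambda(S)}{m^2}\ \le\ O(\delta^{-1/3}m^{-2/3}).$$

Summing over the classes proves (b). ∎

### 5.2 Sampling Along the Tree

Put $\ell=\lceil\log_2n\rceil+1$. Root $T$, and let $n_i$ be the size of the subtree of $i$. Order the children of each vertex by nondecreasing subtree size. The last child is *heavy* and the others are *light*. We count a vertex among its own ancestors. Every vertex has fewer than $\ell$ light ancestors.

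Number the vertices $1,\dots,n$ in preorder, and define weights as follows.

- If $i$ is light and has $k$ later siblings, let $s_i=kn_i$.
- If $i$ is heavy, then $i$ and the subtrees of its light children occupy an interval of numbers. Let $s_i$ be the largest power of two that divides a number in this interval.

**Lemma 9.** *The heavy weights sum to at most $n\ell^2$, and the light weights sum to at most $2\ell\,\mathrm{LA}(T)$. Moreover, let $F$ be a nonempty prefix of the preorder. For $k\notin F$, let $s(F,k)$ be the largest weight of an ancestor of $k$ outside $F$. Then $\sum_{k\notin F}1/s(F,k)\le3\ell^2$.*

*Proof.* Each number lies in at most $\ell$ of the intervals. The largest powers of two dividing $1,\dots,n$ sum to at most $n\ell$. This gives the first bound.

For the second, fix an optimal arrangement and a vertex $j$. For a light child $i$ of $j$, let $\rho_i$ be the largest distance in the arrangement from $j$ to a vertex of the subtree of $i$. List the light children by nondecreasing $\rho_i$. The subtrees up to and including that of $i$ then have at most $2\rho_i$ vertices in total. Summing over unordered pairs of light children, with repetition allowed,
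$$\sum_is_i=\sum_{\{i,i'\}}\min(n_i,n_{i'})\le2\sum_i\rho_i.$$
Now $\rho_i$ is at most the total length of the edge $ji$ and the edges below $i$. Each edge is counted for fewer than $\ell$ light vertices, which gives the second bound.

Finally, a vertex of $F$ with a child outside $F$ is either the last vertex of $F$ or the parent of a light ancestor of that vertex. So there are at most $\ell$ such vertices. Fix one.

The subtree of a light child outside $F$ with $k$ later siblings contributes at most $1/k$. The light children thus contribute at most $\ell$ together. Now take the $t$-th vertex in the subtree of the heavy child. The intervals of its heavy ancestors outside $F$ cover $t$ consecutive numbers, so one of these ancestors has weight at least $t/2$. This subtree contributes at most $2\ell$. ∎

Put $\delta=1/(14\ell)$, $K=210\ell^2$ and $\kappa=48\ell^2K$.

**Lemma 10.** *Let $H$ be a set of $m$ houses with $\kappa\le m\le n$, and let $W$ be a set of at most $m/\kappa$ agents. We can sample an injection $W\to H$ with the following property. If $i$ and its parent lie in $W$, the expected envy on their edge is $O(\ell^7s_im^{-2/3})$ for heavy $i$, and $O(\ell^6s_i/m+\ell^5m^{-2/3})$ for light $i$.*

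*Proof.* We first describe a *reference process* on all of $T$, which may repeat houses. Fix one sorted order of $H$ for each agent, and put $N_i=\min(\kappa s_i,\lfloor m/2\rfloor)$.

Vertex $i$, with parent $j$, receives an input house $I_i$ and produces houses $A_i,X_i,B_i$. It is assigned $X_i$. Every use of Lemma 8 below has $x=v_j$ and $z=v_i$, with $\nu$ equal to the law of the incoming house.

- If $i$ is light, let $I_i=X_j$. Apply part (a) with parameter $N_i$, and draw $A_i$ as $X$ given $A=I_i$.
- If $i$ is heavy, let $I_i=B_j$. Apply part (b) with parameter $N_i$ and $y=1-v_j$. Draw $X$ given $A=I_i$, and then draw $A_i$ as $B$ given $X$ alone.
- In both cases, next apply part (b) with parameter $K$, where $y$ is the valuation of the heavy child of $i$, or zero at a leaf. Given $A=A_i$, draw $B_i$ as $B$. Then draw $X_i$ from the conditional law $q$ of $X$ given both.

At the root, $A_i$ is uniform and only the last step is performed, with $x=z=v_i$.

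*The laws are balanced.* Consider one heavy path. Part (a) at its top changes each probability by at most $2\delta/m$, and the first tilt by at most $\delta/m$. The later tilts telescope to at most $2\delta/m$. Passing to a house $X$ adds at most $2\delta/m$. A path from the root meets at most $\ell$ heavy paths. By induction, every law is within $7\delta\ell/m=1/(2m)$ of uniform, so Lemma 8 applies throughout.

*The envy is small.* The envy on the edge $ji$ is at most

$$\psi(X_j,I_i)+\psi(I_i,A_i)+\psi(A_i,X_i). \tag{7}$$

The first term vanishes for light $i$. For heavy $i$, it is at most the term $\chi(X_j,B_j)$ from the last step at $j$. In the second step above, the choice $y=1-v_j$ gives $\psi\le\chi$, so the triangle inequality controls the middle term. Lemma 8 now bounds the expectation of (7) as claimed.

*The houses are spread out.* Given $I_i$, the first house drawn at $i$ has probabilities at most $1/N_i$. These are at most $2m/N_i$ times its unconditional probabilities. Further Markov steps preserve this ratio bound. Hence, for every $k$ in the subtree of $i$,

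$$\Pr(X_k=h\mid I_i)\le4/N_i. \tag{8}$$

*Avoiding repetitions.* Run the process in preorder, and let $U$ be the set of houses already assigned to agents of $W$. When $X_i$ is about to be drawn from $q$, abort if $q(U)>\delta$. Otherwise draw it from $q$ conditioned on avoiding $U$.

This multiplies each probability in $q$ by at most $1/(1-\delta)$. Along a downward path, the change affects later inputs only at light edges, because a heavy child reads $B_i$.

Condition on any history, and let $k$ be unprocessed. The probability of reaching any given value of $(I_k,A_k,X_k,B_k)$ without aborting is then at most $(1-\delta)^{-\ell}\le2$ times its reference probability, given the input of the highest unprocessed ancestor of $k$. In particular, each term of (7) at most doubles in expectation over the runs that do not abort.

By (8) and Lemma 9, given any history, a fixed house is later assigned to an agent of $W$ with probability at most

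$$8\Big(\frac{3\ell^2}\kappa+\frac{3|W|}m\Big)\le\frac1K .$$

For the empty history, the same bound follows because the laws are balanced.

Fix one of the at most $nm^2\le n^3$ conditional laws $q$. The quantity $q(U)$ grows in steps of at most $1/K$, and its expected future growth is always at most $1/K$. When it first reaches $3t/K$, it is below $(3t+1)/K$. By Markov's inequality, it then goes on to reach $3(t+1)/K$ with probability at most $1/2$.

Since $\delta=15\ell/K$, the quantity $q(U)$ ever exceeds $\delta$ with probability at most $2^{-5\ell}\le n^{-5}$. The process therefore aborts with probability at most $n^{-2}$. In that case we use an arbitrary injection, which adds at most $2n^{-2}$ to the expected envy on each edge. ∎

*Proof of Theorem 7.* Rotate the preorder cyclically by a uniformly random amount, and serve the agents in this order, in stages. When $m\ge\kappa$ agents remain, apply Lemma 10 to the next $\lfloor m/\kappa\rfloor$ agents and the $m$ remaining houses. When $m<\kappa$, serve one agent arbitrarily. There are $O(\kappa\ell)$ stages.

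In the preorder, the edges have total length $n-1+\sum_{i\text{ light}}s_i=O(\ell\,\mathrm{LA}(T))$. A given stage boundary cuts an edge of length $t$ with probability $t/n$. Edges between stages therefore contribute $O(\ell^6\mathrm{LA}(T)/n)$ in expectation.

When agent $i$ is served, $m$ is at least the number of agents from $i$ onward, which is uniform on $[n]$. Hence $\mathbb E\,m^{-2/3}\le3n^{-2/3}$ and $\mathbb E\,m^{-1}\le\ell/n$. By Lemmas 9 and 10, edges within stages contribute $O(\ell^9n^{1/3}+\ell^8\mathrm{LA}(T)/n)$.

Each coupling is found by a linear program in the $O(m^3)$ joint probabilities. Earlier laws enter only its right-hand side, so bit lengths grow additively and remain polynomial. ∎

On bounded-degree trees, the cutwidth is $O(\log n)$, so $\mathrm{LA}(T)=O(n\log n)$ and the bound becomes $O(n^{1/3}\log^{10}n)$.

**Remark 11.** A one-dimensional version of Section 4 shows that the term $n^{1/3}$ is needed. Let $k=\lceil n^{1/3}\rceil$, and take as houses any $n$ of the integer pairs $(p,q)$ with $0\le p<k$ and $0\le q<k^2$. Split a path into segments of $2k$ agents. Agent $i\in\{0,\dots,2k-1\}$ of a segment values $(p,q)$ at $(pi+q)/(3k^2)$.

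If $p$ changes by $\sigma$ across an edge, the envy on that edge is at least $(1-\sigma)/(6k^2)$. Indeed, it is at least $1/(3k^2)$ when $\sigma=0$, and at least $-\sigma/(3k^2)$ when $\sigma<0$. The changes along a segment sum to at most $k-1$, so each full segment carries envy at least $1/(6k)$. Thus $\mathrm{OPT}=\Omega(n^{1/3})$.

## 6 Conclusion

For bounded-degree graphs and arbitrary valuations in $[0,1]$, separators of size $O(n^\beta)$ guarantee total envy with exponent $1/(2-\beta)$, and they guarantee no smaller exponent. The same exponent is the threshold for efficient additive approximation, unless P = NP. Bounded-degree trees have the smaller worst-case exponent $1/3$.

Particular classes may do better than their separators predict, as trees do. For bounded-degree planar graphs, Theorem 3 gives $O(n^{2/3})$, while grids force $\Omega(n^{1/2})$ already with identical valuations. Our construction does not close this gap. The exact exponent for each fixed treewidth of at least two also remains open.
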